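# Recovering the Cartel Value of Short-Lived Forecasts in Large Energy Storage Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, an operator who holds a market forecast sends private messages to $n$ competing energy storages. The market is a multi-period Cournot game with linear prices and lossless energy balance. Costs are convex and heterogeneous, with zero marginal cost at rest. Each forecast becomes public after one period, and in the basic model the storages have no forecasts of their own.

Suppose the storages face operating limits within which costs are bounded, or their costs grow like a power below two. We prove that the best information policy then earns, as $n\to\infty$, the entire value that the forecast would have to a cartel. It does so in the unique equilibrium, for every square-integrable shock process. This is impossible with a common quadratic cost and no limits. With quadratic costs, operating limits and shocks with all moments finite, the optimal shortfall has order exactly $\ln n/\sqrt n$. When costs are also proportional to the price slopes, we determine its leading constant.

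## 1. Introduction

Energy storages earn money from price spreads, and competition erodes those spreads. A forecast given to every storage in a large market is therefore almost worthless to them. He, Yang and Zhang (2017) asked how information should be managed to protect storage profits. In a two-period model they compared public forecasts, information sharing and release to a subset, and advised exclusivity. They left open the exact multi-period heterogeneous model and the role of energy and power limits.

We study that general model and allow every information policy. We address two questions:

- How much can a large population of competing storages earn when information is the only instrument?
- How fast is this amount approached, and by what kind of policy?

The first answer is the cartel's value of the forecast, denoted by $V$ (Proposition 4). It requires that marginal cost vanish at rest, that costs be subquadratic on the feasible sets, and that the operator's advantage last one period. No payments, monitoring or punishments are used. If public information predicts no spread, $V$ is the entire cartel profit. Operating limits change the answer: under quadratic costs without limits, up to half of $V$ is out of reach.

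The second answer concerns quadratic costs with limits and shocks with all moments finite (Proposition 5). The shortfall has order $\ln n/\sqrt n$. If storage $i$'s cost coefficients are $e_i$ times the price slopes, the optimal aggregate profit is

$$V\left(1-(1+o(1))\frac{\ln N}{\kappa\sqrt N}\right),\qquad N=\sum_{i\le n}\frac1{e_i},\quad \kappa=0.6627\ldots$$

The policy that attains it creates a hierarchy of rare price spikes, each about eleven times the previous one.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 derives the benchmark and the equilibrium. Section 5 contains the main results, Section 6 adds private forecasts, and Section 7 concludes. All proofs are in the Appendix.

## 2. Literature Review

Our model extends that of He, Yang and Zhang (2017), whose targeted release follows Zhou and Chen (2016). Cruise, Flatley and Zachary (2018) and Anunrojwong et al. (2024) analyze storage competition under given information. Sugaya and Wolitzky (2026) optimize disclosure for colluding firms, with collusion enforced through repeated play. Our game has a unique equilibrium.

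The closest results concern information design with linear best responses. Bergemann and Morris (2013) characterize the outcomes of symmetric Gaussian games and apply this to Cournot competition. Miyashita and Ui (2025) solve the general Gaussian problem as a semidefinite program. Miyashita and Ui (2024) and Smolin and Yamashita (2022) show that informing a subset can be optimal among all policies in symmetric linear-quadratic games. Those solutions rest on second moments, which no longer describe incentives once actions are constrained. We know of no earlier result giving the limit or the rate found here.

Several tools are borrowed. Uniqueness through a concave potential goes back to Radner (1962) and Monderer and Shapley (1996). Bounding a designer's value by a well-chosen deviation is the duality method of Smolin and Yamashita (2022). Our deviation uses the map $y\ln(1/|y|)$ of Kalton and Peck (1979), and Lemma 3 is a form of its near-additivity. The rounding step is in the style of Beck and Fiala (1981). The idea that rare losses can deter an otherwise profitable trade is familiar from Rietz (1988). Here the operator creates those losses through messages.

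## 3. Model

**Market structure.** There are $L\ge2$ periods. The $n$th market consists of the first $n$ storages of a fixed sequence. Storage $i$ sells $d_i^{[t]}$ in period $t$, with negative values for purchases. The price is

$$P^{[t]}=\beta^{[t]}-\gamma^{[t]}\sum_{i\le n}d_i^{[t]}+\eta^{[t]}.$$

Here $\beta^{[t]}$ and $\gamma^{[t]}>0$ are constants, and $\eta$ is any square-integrable process.

**Storage model.** Schedules are *balanced*: $\sum_td_i^{[t]}=0$ on every sample path. We measure them by $|d|^2=\sum_t\gamma^{[t]}(d^{[t]})^2$. Storage $i$ maximizes

$$\pi_i=\mathbb E\Big[\sum_tP^{[t]}d_i^{[t]}-c_i(d_i)\Big].$$

The cost $c_i$ is a nonnegative, convex, lower semicontinuous function of the balanced schedule, with $c_i(0)=0$. It equals $+\infty$ on schedules that violate an operating limit. We use the following conditions, whose constants do not depend on $i$.

- **(A)** $\sup_ic_i(d)=o(|d|)$ as $d\to0$.
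- **(B)** For some $x\in[0,2)$, we have $c_i(d)\le C(1+|d|^x)$ whenever $c_i(d)$ is finite.
- **(Q)** Each feasible set contains the ball of radius $r>0$ about $0$ and lies in the ball of radius $\bar r$. On it, $e_-|d|^2\le c_i(d)\le e_+|d|^2$, where $e_->0$.

Condition (A) says that storages start with room to move in both directions, and that small trades have small marginal cost. Condition (B) holds if costs are bounded within the operating limits. It also holds without limits for the costs $\sum_t\varepsilon^{[t]}|d^{[t]}|^x$ with $1<x<2$, which He, Yang and Zhang regard as the realistic case.

Condition (Q) implies (A) and (B). It covers heterogeneous, time-varying quadratic costs with power and energy limits. Costs are *proportional* if $c_i(d)=e_i|d|^2$ on the feasible set. For $L=2$, all quadratic costs are proportional.

**Information structure and sequence of events.** In period $t$, public information is $\mathcal G_t$ and the operator's information is $\mathcal F_t$, where

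$$\mathcal G_t\subseteq\mathcal F_t\subseteq\mathcal G_{t+1}.$$

For example, past shocks are public and the operator also knows the current shock.

The operator commits to a *policy*. This is any rule for sending private messages in period $t$ based on $\mathcal F_t$ and an independent random seed. Each storage then trades on public information and its own messages so far, and the market clears. As in He, Yang and Zhang, information sets do not include rivals' trades or past prices.

| Symbol | Meaning |
|---|---|
| $T=L-1$ | Number of trading stages |
| $q_i,\ Q$ | Individual and aggregate stage trades |
| $\theta,\ p=\theta-Q$ | Spread before and after storage trading |
| $k,\ 2u$ | Predictable and surprise parts of $\theta$ |
| $V$ | Value of the forecast |
| $S,\ \Pi$ | Aggregate expected cost and profit |
| $\Pi_n^*$ | Supremum of equilibrium profit over all policies |

## 4. Model Analysis

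### 4.1 Centralized Benchmark

We first remove the balance constraint. Let $B_t$ be the space of balanced schedules that vanish before period $t$. For $t\le T$, let $h_t$ be the unit vector of $B_t$ that is orthogonal to $B_{t+1}$ and has $h_t^{[t]}>0$. Write $d_i=\sum_tq_{i,t}h_t$.

This change of coordinates is an isometry and is triangular. Hence $d_i$ respects storage $i$'s information exactly when each $q_{i,t}$ is known to it in period $t$. We call such a square-integrable $q_i$ *admissible*. Define

$$\theta_t=\mathbb E\Big[\sum_sh_t^{[s]}(\beta^{[s]}+\eta^{[s]})\,\Big|\,\mathcal F_t\Big],\qquad \langle a,b\rangle=\mathbb E\sum_{t\le T}a_tb_t,\qquad \|a\|^2=\langle a,a\rangle.$$

With $Q=\sum_iq_i$ and $p=\theta-Q$, we have $\pi_i=\langle p,q_i\rangle-\mathbb Ec_i(q_i)$. Finally, set

$$k_t=\mathbb E[\theta_t\mid\mathcal G_t],\qquad u=\tfrac12(\theta-k),\qquad V=\|u\|^2 .\tag{1}$$

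**Proposition 1.** *Under (A), the optimal profit of a cartel of all $n$ storages tends to $\|\theta\|^2/4$ if it has the operator's information. It tends to $\|k\|^2/4$ if it has only public information. The difference is $V$.*

For example, take two periods and autoregressive shocks with parameter $\delta$ and initial precision $\alpha$. If the operator observes $\eta^{[1]}$, then $V=(1-\delta)^2/[4\alpha(\gamma^{[1]}+\gamma^{[2]})]$.

### 4.2 Decentralized Model

**Equilibrium concept.** We use Bayesian-Nash equilibrium over all admissible strategies. Neither linearity nor symmetry is imposed.

**Proposition 2.** *Every policy induces a unique equilibrium, and its aggregate profit is*

$$\Pi=V-\|p-u\|^2-S+\langle p,k\rangle .\tag{2}$$

*Under (A), $\langle p,k\rangle\to0$ uniformly over policies. Hence $\limsup_n\Pi_n^*\le V$.*

Predictable spreads are competed away under every policy. To approach $V$, the operator must keep the spread near $u$, and must also divide the trading among many storages so that $S$ vanishes. These aims conflict, because a lightly used storage that expects a positive spread will expand.

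## 5. Operational Policy Analysis

### 5.1 Public Forecasts and Targeted Release

**Proposition 3.** *(a) Under (A), aggregate profit tends to zero, uniformly over policies that send all storages the same messages.*

*(b) If $c_i(d)=e|d|^2$ with no operating limits, then $\limsup_n\Pi_n^*\le\frac{1+e}{1+2e}V$.*

In case (b), releasing the forecast to $m$ storages earns $4m(1+e)V/(m+1+2e)^2$ in the limit. The choice $m=1+2e$ of He, Yang and Zhang attains the bound when it is an integer. The bound falls to $V/2$ as $e$ grows.

Now take $L=2$ and a bounded $\theta$ with $k=0$, and add limits so wide that they never bind under targeted release. Every targeted release earns what it did before. Yet the next result shows that the optimum rises to $V$.

### 5.2 Recovering the Full Value

**Proposition 4.** *Under (A) and (B), for every horizon and every square-integrable shock process,*

$$\lim_{n\to\infty}\Pi_n^*=V.$$

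The policy divides the storages into a few *insiders* and many *followers*. Usually, a small fraction of the followers receives a tip to trade in the direction of the forecast. Together they supply the cartel quantity, each on a small scale.

With small probability, the operator instead sends the same tip to many more followers, and the spread reverses sharply. The insiders are alerted and take the other side. The probability is chosen so that a tip is nearly worthless in expectation, and so no follower wants to expand.

We call this the *transfer effect*. Followers do the physical work cheaply, and their earnings pass to the insiders during spikes. An unconstrained insider with quadratic costs would spend a fixed share of these earnings on operation. Under (B), that share vanishes as the spike grows.

### 5.3 The Optimal Rate

Define

$$\kappa=\max_{R>1}\frac{\sqrt R\,\ln R}{1+R}=0.6627\ldots\tag{3}$$

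This is the Laplace limit constant. From now on, $R=11.016\ldots$ denotes the maximizer.

**Proposition 5.** *Assume (Q), that $\eta$ has finite moments of all orders, and that $V>0$.*

*(a) $V-\Pi_n^*=\Theta(\ln n/\sqrt n)$.*

*(b) If costs are proportional and $N=\sum_{i\le n}1/e_i$, then*

$$V-\Pi_n^*=(1+o(1))\,\frac{V\ln N}{\kappa\sqrt N}.$$

In case (b), the relative shortfall is, to leading order, independent of the shock distribution, the horizon and the shape of the operating limits.

The policy passes earnings up a ladder of tips. Small trades occasionally lose to opposite trades $R$ times larger. These lose, more rarely, to trades $R$ times larger again. The ladder has about $\ln N/(2\ln R)$ levels, from size $N^{-1/2}$ to a size comparable with the limits. Each level costs the same, half in operating cost and half in price distortion. The lower bound shows that no policy improves on this leading term.

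Unbounded spreads are necessary for full recovery.

**Proposition 6.** *Assume (Q). There is a constant $c>0$ such that, for each fixed $z$, any sequence of policies with $|p_t|\le z$ almost surely for all $t$ satisfies*

$$\limsup_n\Pi\le \frac{V}{1+c/(1+z)}.$$

If shocks are bounded and $V>0$, every asymptotically optimal policy must therefore create spikes far larger than the shocks themselves.

## 6. Model Generalization: Private Forecasts

Suppose storage $i$ also receives a private forecast $x_i^{[t]}$ in period $t$. It is a function, the same for all $i$, of the operator's period-$t$ information and a noise $\xi_i^{[t]}$. The noises are i.i.d. and independent of everything else.

Let $\mathcal C_t$ be the $L^2$ closure of the variables $\mathbb E[g\mid\mathcal F_t]$, where $g$ is bounded and measurable with respect to $\mathcal G_t$ and $x_1^{[t]}$. These are the aggregate trades that a large population can make unaided. Redefine $k_t$ as the orthogonal projection of $\theta_t$ on $\mathcal C_t$, and define $u$ and $V$ from $k$ as in (1).

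**Proposition 7.** *With private forecasts and this definition of $V$, conditions (A) and (B) imply $\Pi_n^*\to V$.*

In the autoregressive Gaussian model, suppose every storage observes the current shock with independent noise of fixed precision. Then $V=0$, and no policy protects profits.

By contrast, let $L=2$ with no public information and $\theta=\theta'+\theta''$, where the two parts are independent and known to the operator. If storages observe only $\theta'$ plus Gaussian noise, then $V=\operatorname{Var}(\theta'')/4$.

## 7. Conclusion

Under conditions (A) and (B), information management gives a large population of competing storages the full cartel value of a short-lived forecast. For quadratic costs with limits we obtained the optimal order of convergence, and for proportional costs its constant. The mechanism relies on engineered price spikes, so the results also describe a form of market power held by a common forecast provider. They concern storage profit and make no claim about social welfare.

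Several cases remain open. They include forecasts that stay private for several periods, physical energy losses, positive marginal cost at rest, and strategies that react to observed prices.

## Appendix. Proofs

Constants $C$ and $O(\cdot)$ bounds do not depend on $n$, $i$ or the policy. To *truncate at $B$* means to replace each coordinate larger than $B$ in absolute value by zero.

We prove Propositions 2 and 4 in the setting of Section 6, which also proves Proposition 7. By definition, $k$ is an $L^2$ limit of processes $\bar g_t=\mathbb E[g_{i,t}\mid\mathcal F_t]$. Here $g_{i,t}$ is a fixed bounded function of public information and $x_i^{[t]}$. By conditional independence, $n^{-1}\sum_ig_i\to\bar g$ in $L^2$. Without private forecasts, $g_i=\bar g$ is simply a truncation of $k$.

**Proof of Proposition 1.** Revenue is $\langle\theta-Q,Q\rangle\le\|\theta\|^2/4$. Dividing a truncation of $\theta/2$ equally among the storages costs $n\cdot o(1/n)$, so the bound is approached. With public information, the same argument applies to $k$. Finally, $k$ and $u$ are orthogonal. ∎

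**Proof of Proposition 2.** Let

$$\Phi(q)=\langle\theta,Q\rangle-\tfrac12\|Q\|^2-\sum_i\Big(\tfrac12\|q_i\|^2+\mathbb Ec_i(q_i)\Big).$$

This function is strongly concave and upper semicontinuous on the Hilbert space of admissible profiles, so it has a unique maximizer. Storage $i$ best responds exactly when

$$\langle p-q_i,y-q_i\rangle\le\mathbb Ec_i(y)-\mathbb Ec_i(q_i)\quad\text{for all admissible }y.$$

Together, these are the optimality conditions for $\Phi$. This gives existence and uniqueness. They also give

$$\pi_i\ge\|q_i\|^2,\qquad \langle p,y\rangle\le\langle q_i,y\rangle+\mathbb Ec_i(y)+\pi_i .\tag{4}$$

Since $0\le\Pi\le\langle p,Q\rangle$ and $p+Q=\theta$, we have $\|p\|,\|Q\|\le\|\theta\|$ and $\Pi\le\|\theta\|^2/4$. Substituting $Q=k+2u-p$ gives (2).

Take any admissible $g_i$ with $|g_i|\le G$. Apply (4) to $y=\pm sg_i$ and average over $i$:

$$\Big|\Big\langle p,\frac1n\sum_ig_i\Big\rangle\Big|\le\frac{CG}{\sqrt n}+\frac1s\sup_{i,\,|y|\le sG}c_i(y)+\frac C{sn}.\tag{5}$$

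Let $n\to\infty$ and then $s\to0$. By (A), $\langle p,\bar g\rangle\to0$ uniformly over policies. Since $\|p\|$ is bounded, the same holds for $k$. ∎

**Proof of Proposition 3.** (a) Let $\bar p_t$ be the expectation of $p_t$ given the common information. Applying (5) to $g_{i,t}=\operatorname{sign}\bar p_t$ shows that $\bar p\to0$ in $L^1$, uniformly. For any truncation $\theta'$ of $\theta$,

$$\Pi\le\langle\bar p,Q\rangle=\langle\bar p,\theta\rangle-\|\bar p\|^2\le\langle\bar p,\theta'\rangle+\tfrac14\|\theta-\theta'\|^2 .$$

The first term on the right tends to zero, and the second can be made arbitrarily small.

(b) The first-order condition gives $\langle p,q_i\rangle=(1+2e)\|q_i\|^2$. Hence $\Pi=\frac{1+e}{1+2e}\langle p,Q\rangle$. By Proposition 2, $\langle p,Q\rangle=\Pi+S\le V+o(1)$. ∎

### Tools for the constructions

We describe only an approximate equilibrium, and show that the true one is close to it. Take a square-integrable *target spread* $\hat p$ and an admissible *candidate* $\hat q$ of finite cost. Put

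$$U_i(y)=\langle\hat p,y\rangle-\tfrac12\|y\|^2-\mathbb Ec_i(y),\qquad \Delta_i=\sup_{y\text{ admissible}}U_i(y)-U_i(\hat q_i),$$

$$\Delta=\tfrac12\|\theta-\hat Q-\hat p\|^2+\sum_i\Delta_i .$$

**Lemma 1.** *The equilibrium satisfies*

$$\|Q-\hat Q\|^2+\sum_i\|q_i-\hat q_i\|^2\le2\Delta,\qquad \|p-\hat p\|\le2\sqrt{2\Delta}.$$

*Proof.* Every profile satisfies

$$\Phi(q)=\tfrac12\|\theta-\hat p\|^2-\tfrac12\|\theta-Q-\hat p\|^2+\sum_iU_i(q_i).$$

Thus $\Phi(q)-\Phi(\hat q)\le\Delta$. At the maximizer, strong concavity bounds this difference below by $\frac12\|Q-\hat Q\|^2+\frac12\sum_i\|q_i-\hat q_i\|^2$. The second claim follows from the triangle inequality. ∎

**Common design.** At stage $t$, the operator makes fresh random draws whose law depends only on $u_t$. It publishes them in period $t+1$. Write $\mathbb E_t$ for expectation over these draws alone. The target $\hat p_t$ is a function of $u_t$ and these draws, and will satisfy $\mathbb E_t\hat p_t=u_t$.

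Let $\mathcal I_{i,t}$ be storage $i$'s information just before its private stage-$t$ message. It is contained in the information generated by $\mathcal G_t$, $x_i^{[t]}$ and independent earlier noises. Since $u_t$ is orthogonal to $\mathcal C_t$,

$$\mathbb E[\hat p_t\mid\mathcal I_{i,t}]=\mathbb E[u_t\mid\mathcal I_{i,t}]=0 .\tag{6}$$

**Insiders.** Fix $r>0$ such that all $c_i$ are uniformly bounded on the ball of radius $r$. Fix a large spike size $z$. Reserve $2T$ disjoint groups of $m$ insiders, one for each pair $(t,\varsigma)$ with $\varsigma=\pm1$. All other storages are followers.

For $i$ in group $(t,\varsigma)$, let $a_i\in\mathbb R^T$ maximize

$$\varsigma za_t-\tfrac12|a|^2-c_i(a)\tag{7}$$

subject to $a_1=\dots=a_{t-1}=0$. Put $\bar a_i=\varsigma a_{i,t}$. Comparing $a_i$ with $sa_i$ as $s\uparrow1$ gives $z\bar a_i\ge|a_i|^2+c_i(a_i)$. The maximum in (7) is at least $zr-C$. So for large $z$,

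$$|a_i|^2\le z\bar a_i,\qquad r/2\le\bar a_i\le z .\tag{8}$$

Let $M_{t,\varsigma}$ be the sum of $\bar a_i$ over the group.

The group is *alerted* on an event $A$, determined by $u_t$ and the stage-$t$ draws, on which $\hat p_t=\varsigma z$. Its only private message is $1_A$, sent at stage $t$. Its candidate trades are $\hat q_i=1_Aa_i$.

Let $Y_t$ be the total stage-$t$ candidate trade of insiders alerted at earlier stages. It is publicly known at stage $t$.

**Lemma 2.** *If $\mathbb E_t1_A\le\chi\le\frac12$, then each member of the group has $\Delta_i\le Cz^2\bar a_i^2\,\mathbb E\chi^2$. The constant does not depend on $z$ or $m$.*

*Proof.* Let $W(v)$ be the supremum of (7) when the first $t-1$ coordinates equal $v$. The function $W$ is concave, satisfies $W(0)\le z\bar a_i$, and is at least $-C$ for $|v|\le r$. A supergradient at $0$ therefore has norm at most $Cz\bar a_i$. This gives $W(v)\le W(0)+Cz\bar a_i|v|$.

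Take an admissible $y$, and let $v$ be its first $t-1$ coordinates. Off $A$, the trade $y_t$ equals an $\mathcal I_{i,t}$-measurable variable $y'$. Put $\bar\chi=\mathbb P(A\mid\mathcal I_{i,t})\le\frac12$.

By (6), stages other than $t$ contribute nothing to $\langle\hat p,y\rangle$, and $\mathbb E[\hat p_t1_{A^c}\mid\mathcal I_{i,t}]=-\varsigma z\bar\chi$. Hence

$$U_i(y)\le\mathbb E\Big[\bar\chi W(0)+Cz\bar a_i\bar\chi|v|+z\bar\chi|y'|-\tfrac14(|v|^2+y'^2)\Big]\le\mathbb P(A)W(0)+Cz^2\bar a_i^2\,\mathbb E\bar\chi^2 .$$

The candidate has $U_i(\hat q_i)=\mathbb P(A)W(0)$. Jensen's inequality gives $\mathbb E\bar\chi^2\le\mathbb E\chi^2$. ∎

### The limit

**Proof of Propositions 4 and 7.** Proposition 2 gives the upper bound. For the lower bound, fix $z$, $\bar g$ and $m$.

*Policy.* At stage $t$, let $\sigma$ be the sign of $u_t$, with $\sigma=1$ at zero. Put

$$w=|u_t|\,1\{|u_t|\le\sqrt m\},\qquad M=M_{t,-\sigma},\qquad \chi=\frac{w^2}{zM}.$$

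By (8), $mr/2\le M\le mz$. So $\chi\le\frac12$ when $z$ is large.

- With probability $\chi$, alert group $(t,-\sigma)$, and set $\hat p_t=-\sigma z$ and $f=M$.
- Otherwise, set $\hat p_t=\sigma(|u_t|+w^2/M)/(1-\chi)$ and $f=w/(1+w/M)$.

Each follower then independently receives the tip $b_{i,t}=\sigma$ with probability $f/(mz)$, and $b_{i,t}=0$ otherwise. Direct calculation gives

$$\mathbb E_t\hat p_t=u_t,\qquad \mathbb E_t[f\hat p_t]=\sigma w^2-\sigma w^2=0 .$$

Together with (6), this shows that a follower's expectation of $\hat p_t$ is zero after each of the three possible messages. Hence $\sup U_i=0$ for followers.

*Candidate.* Each of the $n'=n-2Tm$ followers trades

$$\hat q_{i,t}=(mz\,b_{i,t}+g_{i,t}-Y_t)/n'.$$

The numerator is bounded independently of $n$. By (A), the followers' total cost and their total $\Delta_i$ tend to zero as $n\to\infty$. By conditional independence,

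$$\hat Q_t\to\bar g_t+\sigma f\,1\{\text{no alert at stage }t\}\quad\text{in }L^2.$$

Next let $m\to\infty$. The last term tends to $u_t$ in $L^2$ by dominated convergence. Also, for a constant $C_z$ depending on $z$,

$$\mathbb E_t(\hat p_t-u_t)^2=\frac{\chi(z+w)^2}{1-\chi}\le C_z\,\frac{w^2+w^4}{m}.$$

By Lemma 2, the stage-$t$ insiders have total $\Delta_i$ at most $C_z\mathbb Ew^4/m$. Both bounds vanish in expectation, because $w^4/m\le u_t^2$ and $w^4/m\to0$ pointwise.

Now let $\bar g\to k$. In this iterated limit, $\hat p\to u$ and $\hat Q\to k+u$. Therefore $\Delta\to0$, and the candidate's revenue $\langle\theta-\hat Q,\hat Q\rangle$ tends to $V$.

*Insider costs.* Summing over all insiders,

$$\sum_i\mathbb P(i\text{ is alerted})\,z\bar a_i=\sum_t\mathbb E[\chi zM]=\sum_t\mathbb Ew^2\le V.$$

By (8), their $\sum_i\|\hat q_i\|^2$ is at most $V$. By (B) and (8),

$$\frac{c_i(a_i)}{z\bar a_i}\le\frac{C\big(1+(z\bar a_i)^{x/2}\big)}{z\bar a_i}\le Cz^{x/2-1}.$$

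So their total cost is at most $CVz^{x/2-1}$.

*Equilibrium.* Every profile satisfies $\Pi=\Phi-\frac12\|Q\|^2+\frac12\sum_i\|q_i\|^2$. The equilibrium has $\Phi(q)\ge\Phi(\hat q)$. By Lemma 1, its other two terms differ from those of the candidate by a vanishing amount. Thus $\liminf_n\Pi_n^*\ge V-CVz^{x/2-1}$. Let $z\to\infty$. ∎

### The rate

**Lemma 3.** *Let $X$ take finitely many values. Let $h$ be an even function with $|h(a)-h(b)|\le|\ln(a/b)|$ for $a,b>0$, and suppose $|h(X)|\le\Lambda$. Then*

$$|\mathbb E[Xh(X)]|\le\kappa(\mathbb EX^2)^{1/2}+\Lambda|\mathbb EX| .$$

*Proof.* First suppose $\mathbb EX=0$ and $\mu=\mathbb EX_+>0$. Let $a=X_+$, and let $b$ be the negative part of an independent copy of $X$. Then

$$\mathbb E[Xh(X)]=\mathbb E[ab(h(a)-h(b))]/\mu.$$

By (3), $|\ln(a/b)|\le\kappa(a+b)/\sqrt{ab}$ when $ab>0$. Moreover, $\mathbb E[(a+b)1\{ab>0\}]\le\mu$ and $\mathbb E[(a+b)ab]=\mu\mathbb EX^2$. The Cauchy–Schwarz inequality gives

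$$|\mathbb E[Xh(X)]|\le\frac\kappa\mu\,\mathbb E\big[(a+b)\sqrt{ab}\big]\le\kappa(\mathbb EX^2)^{1/2}.$$

If $\mathbb EX>0$, replace positive values by zero with independent probability $\mathbb EX/\mathbb EX_+$. This centers $X$ and does not increase $\mathbb EX^2$. It changes $\mathbb E[Xh(X)]$ by at most $\Lambda\mathbb EX$. The case $\mathbb EX<0$ is symmetric. ∎

**Proof of Proposition 5.** If costs are not proportional, put $e_i=e_-$. In both cases $c_i(q)\ge e_i|q|^2$, and $N=\sum_i1/e_i$ has order $n$.

**Step 1: the predictable part.** Some storage has $\|q_i\|^2\le\pi_i\le C/n$. Let $k'$ be $k$ truncated at $r\sqrt{n/T}$. Applying (4) to $y=\pm k'/\sqrt n$ gives $|\langle p,k'\rangle|=O(n^{-1/2})$. The moment assumption gives $\|k-k'\|=O(n^{-1/2})$. So every policy satisfies

$$V-\Pi=\|p-u\|^2+S+O(n^{-1/2}).\tag{9}$$

**Step 2: no policy does better.** It suffices to consider policies with $\|p-u\|^2+S=O(\ln n/\sqrt n)$. Fix $\zeta\in(0,\frac12)$ and put

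$$y_*=N^{\zeta-1/2},\qquad \Lambda=\ln(1/y_*),\qquad h(y)=-\ln\max(|y|,y_*).$$

Let $g_{i,t}=q_{i,t}\,h(e_iq_{i,t})$ and $Z=\sum_ig_i$. Since $|q_i|\le\bar r$, the $g_i$ are bounded uniformly in $n$, and $|h(e_iq_{i,t})|\le\Lambda$ for large $n$. Apply (4) to a small fixed multiple of $g_i$ and sum over $i$:

$$\langle p,Z\rangle\le C(\Lambda^2S+\Pi)=O(1).\tag{10}$$

Write $S_t=\sum_ie_iq_{i,t}^2$, so that $\mathbb E\sum_tS_t\le S$. On each sample path, apply Lemma 3 to the variable that equals $e_iq_{i,t}$ with probability $1/(e_iN)$. This gives the first inequality below. The second follows from $0\le\Lambda-h(y)\le|y|/y_*$.

$$|Z_t|\le\kappa\sqrt{NS_t}+\Lambda|Q_t|,\qquad |Z_t-\Lambda Q_t|\le S_t/y_* .\tag{11}$$

Let $u'$ be $u$ truncated at $N^{\zeta/2}$, so that $\|u-u'\|=O(1/N)$. Since $Q=k+u-(p-u)$, we have $\langle u',Q\rangle=V+o(1)$. The second inequality in (11) gives

$$\langle u',Z\rangle\ge\Lambda\langle u',Q\rangle-N^{\zeta/2}S/y_*=(1-o(1))\Lambda V.$$

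The first gives

$$|\langle p-u',Z\rangle|\le\big(\|p-u\|+O(1/N)\big)\big(\kappa\sqrt{NS}+\Lambda\|\theta\|\big)=\kappa\|p-u\|\sqrt{NS}+o(1).$$

Comparing with (10), we obtain $\kappa\|p-u\|\sqrt{NS}\ge(1-o(1))\Lambda V$. Therefore

$$\|p-u\|^2+S\ge2\|p-u\|\sqrt S\ge(1-2\zeta-o(1))\frac{V\ln N}{\kappa\sqrt N}.$$

Letting $\zeta\to0$ proves the lower bound on the shortfall in both (a) and (b).

**Step 3: the ladder policy.** Take $m=\lceil n/\ln n\rceil$ and $z=\sqrt m$. By (Q) and (8), each $M_{t,\varsigma}$ has order $m$.

From now on, $N$ denotes the sum of $1/e_i$ over followers, which changes it by a factor $1-o(1)$. Sums over $i$ in this step run over followers. Put

$$\tau=\sqrt{R/N},\qquad y_j=R^j/\sqrt N,\qquad \ell_i=2+1/e_i .$$

Let $H$ be the largest integer with $y_H\le e_-r/(2\sqrt T)$. Then $H=\ln N/(2\ln R)+O(1)$, and $y_H$ has order one. Put $z_j=y_j/\tau$ for $1\le j\le H$, and $z_{H+1}=z$.

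Choose $\lambda$ and $\rho_i\in(0,1)$ such that

$$\frac{\rho_i}{1-\rho_i}=\frac\lambda R\cdot\frac{1+\ell_i\tau/R}{1-\ell_i\tau},\qquad \sum_i\frac{\rho_i}{e_i}=N\,\frac{1-\tau}{1+R}.\tag{12}$$

At $\lambda=1$, the first equation gives $\rho_i=1/(1+R)+O(\tau)$. Near that point, $\partial\rho_i/\partial\lambda$ is bounded below by a positive constant. So a solution exists with $\lambda=1+O(\tau)$ and $\rho_i=1/(1+R)+O(\tau)$. In particular, $\lambda^j=1+o(1)$ uniformly for $j\le H$.

At stage $t$, put $w=|u_t|$ if $N^{-1/4}\le|u_t|\le N^{1/5}$, and $w=0$ otherwise. If $w=0$, send no tips or alerts and set $\hat p_t=u_t$.

If $w>0$, let $\sigma_j=(-1)^j\operatorname{sign}u_t$. *Tip $j$* asks follower $i$ to trade $b_{i,t}=\sigma_jy_j/e_i$. A follower with no tip has $b_{i,t}=0$. The operator draws level $j\in\{0,\dots,H+1\}$ with probability $\chi_j$ and acts as follows. Followers are told only $b_{i,t}$.

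| Level | Target $\hat p_t$ | Message to follower $i$ |
|---|---|---|
| $0$ | $\sigma_0p_0$ | Tip $0$ with probability $\mu_i/\chi_0$, otherwise none |
| $1\le j\le H$ | $\sigma_jz_j$ | Tip $j$ with probability $\rho_i$, otherwise tip $j-1$ |
| $H+1$ | $\sigma_{H+1}z$ | Tip $H$ with probability $\nu_i/\chi_{H+1}$, otherwise none |

At level $H+1$, it also alerts group $(t,\sigma_{H+1})$, whose volume we write as $M$. The parameters are defined in the following order:

$$\chi_j=\frac{(1+R)\lambda^{j-1}w^2}{Ny_jz_j}\quad(1\le j\le H),\qquad \nu_i=\chi_H\rho_i\,\frac{z_H-\ell_iy_H}{z+\ell_iy_H},\qquad \chi_{H+1}=\frac{y_H}M\sum_i\frac{\nu_i}{e_i},$$

$$\chi_0=1-\sum_{j\ge1}\chi_j,\qquad \chi_0p_0=w-\sum_{j\ge1}(-1)^j\chi_jz_j,\qquad \mu_i=\chi_1(1-\rho_i)\,\frac{z_1+\ell_iy_0}{p_0-\ell_iy_0}.$$

The choice of $p_0$ gives $\mathbb E_t\hat p_t=u_t$.

We check that all probabilities lie in $[0,1]$ for large $n$. The quantity $\nu_i$ has order $w^2/(Nz)$. So $\chi_{H+1}$ has order $w^2/(mz)$, and $\nu_i/\chi_{H+1}=O(m/n)$. Summing geometric series gives

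$$\sum_{j\ge1}\chi_j(1+z_j)=O(w^2\tau)=O(N^{-1/10}).\tag{13}$$

Also, $\chi_1(1-\rho_i)z_1=(1+O(\tau))w^2/\sqrt N$, and $(1+w^2)\tau=o(w)$ uniformly on the range of $w$. Hence

$$p_0=w+O((w^2+w^3)\tau),\qquad \frac{\mu_i}{\chi_0}=\frac{w+O((1+w^2)\tau)}{\sqrt N}.\tag{14}$$

Thus the policy is well defined. Given $u_t$, each follower receives a tip with probability $O(N^{-1/10})$.

*Correlating the tips.* Within a level, each follower has two possible messages. Let $X_i$ indicate the first. The vector of prescribed probabilities lies in a polytope of the form $\{v\in[0,1]^{n'}:\sum_iv_i/e_i=\text{constant}\}$. It is a mixture of vertices, and each vertex has at most one fractional coordinate.

Draw a vertex and round that coordinate at random. This preserves all marginal probabilities and keeps $\sum_iX_i/e_i$ within $1/e_-$ of its mean. By (12) and (14), the total $\sum_ib_{i,t}$ then equals

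$$\begin{cases}\sigma_0w+O((1+w^2)\tau)&\text{at level }0,\\ -\sigma_jz_j+O(1)&\text{at level }1\le j\le H,\\ -\sigma_{H+1}M+O(1)&\text{at level }H+1.\end{cases}\tag{15}$$

*Beliefs.* Tip $j$ is sent only at levels $j$ and $j+1$. For $1\le j<H$, we have $\chi_{j+1}=\lambda\chi_j/R^2$. The first equation in (12) is then equivalent to

$$\chi_j\rho_i(z_j-\ell_iy_j)=\chi_{j+1}(1-\rho_i)(z_{j+1}+\ell_iy_j).$$

The definitions of $\mu_i$ and $\nu_i$ are the corresponding identities for tips $0$ and $H$. So after any tip $j$, the follower's expectation of $\hat p_t$ is exactly

$$\sigma_j\ell_iy_j=(1+2e_i)\,b_{i,t}.\tag{16}$$

**Step 4: the candidate's shortfall.** Let $k'$ now be $k$ truncated at $\sqrt N$. Followers' candidate trades are

$$\hat q_{i,t}=b_{i,t}+\frac{k'_t-Y_t}{e_iN}.$$

Since $|Y_t|=O(m)$, these trades lie in the ball of radius $r$ for large $n$, and so are feasible. Alerts have probability $O(1/(mz))$, which gives $\|Y\|^2=O(\sqrt m)$. Hence

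$$\sum_{\text{followers}}\|\hat q_i-b_i\|^2=O(\tau).\tag{17}$$

Put $\Gamma=V\ln N/(2\kappa\sqrt N)$. Note that $\tau=O(1/z)$ and $1/z=o(\Gamma)$. For $1\le j\le H$, we have $\chi_jz_j^2=\lambda^{j-1}w^2(1+R)/\sqrt{RN}$. Since $\sum_t\mathbb Ew^2\to V$, the definition (3) gives

$$\sum_t\mathbb E\sum_{j=1}^H\chi_jz_j^2=(1+o(1))\Gamma .\tag{18}$$

A variance is at most the second moment about any point. Taking the point $\sigma_0p_0$ gives

$$\mathbb E_t(\hat p_t-u_t)^2\le\sum_{j\ge1}\chi_j(z_j+p_0)^2.$$

By (13) and (14), the terms involving $p_0$ have expectation $O(\tau)$. The term $\chi_{H+1}z^2$ has expectation $O(1/z)$.

Next consider $\sum_ie_ib_{i,t}^2$. At level $1\le j\le H$, its conditional mean is

$$\sum_i\frac{\rho_iy_j^2+(1-\rho_i)y_{j-1}^2}{e_i}=(1+O(\tau))\frac{Ny_j^2}R=(1+O(\tau))z_j^2 .$$

Level $0$ contributes $O(\tau)$ in expectation. At level $H+1$, the squared tips and insider trades total $O(m)$, which contributes $O(1/z)$ in expectation. Using (17) and (18), and now summing over all storages,

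$$\|\hat p-u\|^2\le(1+o(1))\Gamma,\qquad \sum_ie_i\|\hat q_i\|^2\le(1+o(1))\Gamma .\tag{19}$$

**Step 5: the equilibrium.** We bound the three parts of $\Delta$.

*Market clearing.* The term $k-k'$ has squared norm $O(\tau)$. By (14) and (15), the rest of $\theta_t-\hat Q_t-\hat p_t$ is:

- $u_t$ when $w=0$;
- $O((1+w^3)\tau)$ at level $0$;
- $O(1+w)$ at levels $1,\dots,H$, which have total probability $O(w^2\tau)$;
- $O(w+z)$ at level $H+1$, which has probability $O(w^2/(mz))$.

Since $\mathbb E[u_t^21\{w=0\}]=O(\tau)$, we obtain $\|\theta-\hat Q-\hat p\|^2=O(1/z)$.

*Insiders.* By Lemma 2 and $\bar a_i\le\bar r$, their total $\Delta_i$ is $O(1/m)$.

*Followers.* Let $\tilde p_{i,t}$ be follower $i$'s expectation of $\hat p_t$ after its message. For proportional costs, dropping the operating limits and completing the square gives

$$\Delta_i\le\tfrac12\|\tilde p_i-(1+2e_i)\hat q_i\|^2 .$$

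After a tip, (16) applies. With no tip, (6) and (16) give

$$\tilde p_{i,t}=-(1+2e_i)\,\frac{\mathbb E[b_{i,t}\mid\mathcal I_{i,t}]}{\mathbb P(b_{i,t}=0\mid\mathcal I_{i,t})}.$$

Tips have conditional probability $O(N^{-1/10})$. By the Cauchy–Schwarz inequality,

$$\|\tilde p_i-(1+2e_i)b_i\|^2\le CN^{-1/10}\|b_i\|^2.$$

With (17) and (19), the followers' total $\Delta_i$ is $O(\tau)$.

For proportional costs we therefore have $\Delta=O(1/z)=o(\Gamma)$. Lemma 1 and (19) show that the equilibrium satisfies $\|p-u\|^2\le(1+o(1))\Gamma$ and $S\le(1+o(1))\Gamma$. By (9), the shortfall is at most $(2+o(1))\Gamma$. This matches Step 2 and proves (b).

For general costs under (Q), the bound on each follower's $\Delta_i$ increases by at most $(e_+-e_-)\|\hat q_i\|^2$. So $\Delta=O(\Gamma)$. Lemma 1 and (19) then give $\|p-u\|^2=O(\Gamma)$ and $S\le e_+\sum_i\|q_i\|^2=O(\Gamma)$. With (9), this proves (a). ∎

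**Proof of Proposition 6.** Let $s=r/(2\sqrt T)$, and let $g_{i,t}$ be the point of $[-s,s]$ nearest to $q_{i,t}$. Applying (4) to $y=2g_i$ gives

$$\langle p,g_i\rangle\le\tfrac12\pi_i+(1+2e_+)\|q_i\|^2.$$

Since $|q_{i,t}-g_{i,t}|\le q_{i,t}^2/s$ and $|p_t|\le z$,

$$\pi_i\le\langle p,q_i\rangle\le\tfrac12\pi_i+(1+2e_++z/s)\|q_i\|^2 .$$

Summing over $i$ gives $\Pi\le C(1+z)S$. By Proposition 2, $S\le V-\Pi+o(1)$. The claim follows with $c=1/C$. ∎
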